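# The Exact Price of Not Knowing the Graphs in Bayesian Graphical Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare Thompson Sampling, which never sees the feedback graphs, with the Bayes-optimal policy that is given the whole graph sequence in advance. Rewards and priors are Gaussian, and the graphs are arbitrary, directed and time-varying. We give an explicit function of the graph sequence that determines the optimal Bayesian regret to first order whenever that regret grows faster than $\log T$. Vanilla Thompson Sampling attains this value with the exact constant, and it is within a constant factor of optimal on every sequence. We then determine the additive price of not knowing the graphs. In the worst case over graph sequences, it is $(c_*+o(1))\log T\log\log T$, where $c_*$ is an explicit constant of the prior. Seeing each graph before acting does not lower this price. Vanilla Thompson Sampling pays asymptotically $3/2$ times the price, and a simple variant that uses no graph information attains it.

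## 1 Introduction

**Table 1.** Worst-case excess Bayesian regret over the optimal policy that knows all the graphs, in units of $c_*\log T\log\log T$ and up to $o(1)$.

| Policy | Graph information | Excess | Result |
|---|---|---|---|
| Any online policy | current and past graphs | at least $1$ | Theorem 4(a) |
| TS-M (several samples per round) | none | $1$ | Theorem 4(b) |
| TS-N (vanilla Thompson Sampling) | none | $3/2$ | Theorem 4(c) |

In a graphical bandit, a decision maker repeatedly picks one of $K$ actions. It observes the reward of that action and of its out-neighbors in a feedback graph. The graph often changes over time and stays hidden. An advertiser, for example, may occasionally receive survey answers from the friends of a targeted user, without knowing the network or when the next answers will arrive.

Liu, Zheng and Shroff (2018) asked whether Thompson Sampling is optimal in this situation. They proved Bayesian regret $\tilde O(\sqrt{\beta_0T})$, where $\beta_0$ is the average independence number. They used the vanilla algorithm TS-N for undirected graphs and added uniform exploration for directed graphs. Such a bound is optimal only for a worst-case prior that changes with $T$. It does not say how Thompson Sampling compares with the best policy for the prior and the graphs at hand.

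We make that comparison. Our benchmark knows every graph in advance, so it can choose actions for what they reveal and can skip exploration when free observations are about to arrive. We work in the Gaussian model with a fixed number of actions and a fixed prior. The contributions are as follows.

- We introduce a quantity $\Lambda(G)$ that depends only on how often each arc has appeared by each time. It bounds both the regret of TS-N from above and the regret of every policy from below, up to explicit error terms (Theorems 1 and 2). For a fixed graph, it is proportional to a weighted count of the *missing arcs*.
- TS-N is within a constant factor of the benchmark, uniformly over graph sequences. The factor tends to one whenever the optimal regret grows faster than $\log T$ (Corollary 1).
- Our main result identifies the smallest possible worst-case excess over the benchmark, including its constant (Theorem 4 and Table 1). TS-N misses it by a factor $3/2$. It is attained by drawing a few posterior samples and playing the least observed of their best actions.

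### 1.1 Related Work

Graph feedback was introduced by Mannor and Shamir (2011), and hidden graphs by Cohen, Hazan and Koren (2016). Bubeck and Sellke (2020) obtained an independence-number bound for Thompson Sampling on directed graphs. Eldowa et al. (2023) sharpened the minimax bound for undirected graphs. Gap-dependent frequentist bounds for a fixed graph appear in Buccapatnam et al. (2014), Wu et al. (2015) and Lykouris et al. (2020). None of these results compares a policy with the Bayes-optimal one.

The closest earlier result is due to Lai (1987), who found the leading term of the optimal Bayesian regret without side observations. In our notation it is $\frac12c_*\log^2T$. Atsidakou et al. (2023) proved finite-time bounds of this order for Bayes-UCB. Sellke and Valiant (2026) showed that, for independent arms without side observations, Thompson Sampling makes at most twice the optimal expected number of mistakes. Iterated-logarithm corrections are known in one-armed stopping problems (Chernoff and Ray, 1965) and in frequentist regret (Honda and Takemura, 2015; Garivier et al., 2019).

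We borrow several ideas. Integrating over nearly tied actions goes back to Lai (1987). Exchanging the true parameter with a posterior sample follows Russo and Van Roy (2014). The waiting-time argument in Lemma 1 adapts Agrawal and Goyal (2013). Drawing several posterior samples is a known exploration device (Asmuth et al., 2009; Agrawal and Jia, 2017).

## 2 Problem Formulation

### 2.1 Stochastic Bandit Model

There are $K\ge2$ actions with independent means $\theta_a\sim\mathcal N(\mu_a,1)$, where $\mu$ is known. Given $\theta$, the rewards $Y_{t,a}\sim\mathcal N(\theta_a,1)$ are independent. Let $I$ and $J$ be the best and second best actions, and let $\Delta=\theta_I-\theta_J$.

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. For $i\ne j$, define

$$c_{ij}=\int\phi(y-\mu_i)\,\phi(y-\mu_j)\prod_{k\ne i,j}\Phi(y-\mu_k)\,dy,\qquad c_*=\sum_{i\ne j}c_{ij}.\tag{1}$$

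Thus $c_{ij}$ is the density of $\Delta$ at zero on the event $(I,J)=(i,j)$.

Throughout, $\lambda=\log T$. The letter $C$ and all $O(\cdot)$ terms hide constants that depend only on $K$ and $\mu$, never on the graphs. We assume that $T$ exceeds such a constant.

### 2.2 Graph Feedback Model

Let $G=(G_1,\dots,G_T)$ be a deterministic sequence of directed graphs on the actions, each containing all self-loops. Playing $A_t$ reveals $Y_{t,a}$ for every arc $A_t\to a$ of $G_t$. A graph with only self-loops is called *empty*. Let $N_{ij}(t)$ be the number of rounds $s<t$ in which $G_s$ contains the arc $i\to j$.

**Definition 1** (Information deficit). For $0<u\le1$, let

$$\ell_{ij}(u)=\max_{1\le t\le T}\big[\log(ut)-uN_{ij}(t)\big]^+,\tag{2}$$

and set

$$\Lambda(G)=\sum_{i\ne j}c_{ij}\int_{1/T}^1\ell_{ij}(u)\frac{du}u,\qquad \Gamma(G)=\sum_{i\ne j}c_{ij}\int_{1/T}^1\log\big(1+\ell_{ij}(u)\big)\frac{du}u.\tag{3}$$

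To interpret (2), suppose that $i$ beats $j$ by $\Delta$. Each observation of $j$ carries $u=\Delta^2/2$ nats of evidence for this. About $\log(ut)$ nats are needed by time $t$, and playing $i$ supplies $uN_{ij}(t)$ of them for free. The deficit is the largest shortfall.

Since $\ell_{ij}\le\lambda$, we always have $\Lambda\le c_*\lambda^2$ and $\Gamma\le c_*\lambda\log(1+\lambda)$.

### 2.3 Randomized Policies

The Bayesian regret of a policy $\pi$ and the optimal Bayesian regret are

$$R(T,\pi,G)=\mathbb E\sum_{t=1}^T(\theta_I-\theta_{A_t}),\qquad R^*(T,G)=\inf_\pi R(T,\pi,G).$$

The infimum is taken separately for each $G$, so this benchmark knows all the graphs.

An *online* policy chooses $A_t$ from $T$, the prior, its past observations, private randomness and $G_1,\dots,G_t$. This class includes the informed setting, the uninformed setting and the setting without the graphs. The *excess* of an online policy is

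$$\operatorname{Ex}(T,\pi)=\sup_G\big[R(T,\pi,G)-R^*(T,G)\big].$$

### 2.4 Thompson Sampling

Let $\mathcal F_t$ be the history before round $t$. Let $n_a(t)$ be one plus the number of observations of $a$ in that history, and call it the *count* of $a$. Given $\mathcal F_t$, the means are independent with laws $\mathcal N(\hat\theta_a(t),1/n_a(t))$, where $\hat\theta_a(t)$ averages $\mu_a$ and the observations of $a$.

TS-N draws one vector from this posterior and plays its largest coordinate (Thompson, 1933). It uses all side observations and no other information about the graphs.

## 3 Vanilla Thompson Sampling

We first bound the regret of TS-N. All theorems are proved in the appendix.

**Theorem 1.** For every graph sequence,
$$R(T,\text{TS-N},G)\le\Lambda(G)+C\lambda.$$

The next result shows that knowledge of the graphs cannot improve much on this.

**Theorem 2.** For every graph sequence, $R^*(T,G)\ge\lambda/C$. Moreover,

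$$R^*(T,G)\ge\Lambda(G)-C\lambda\log\big(2+\Lambda(G)/\lambda\big),\tag{4}$$

$$R^*(T,G)\ge\Lambda(G)-\tfrac12\Gamma(G)-c_*\lambda\log\lambda-C\lambda\log\log\lambda.\tag{5}$$

Inequality (4) implies $\Lambda/\lambda\le C(1+R^*/\lambda)$. Combining the two theorems gives the following comparison.

**Corollary 1.** For every graph sequence, with $R^*=R^*(T,G)$,
$$R(T,\text{TS-N},G)\le R^*+C\lambda\log(2+R^*/\lambda).$$
In particular, the regret of TS-N is at most $CR^*$. If $R^*/\log T\to\infty$, both regrets equal $(1+o(1))\Lambda(G)$.

For a fixed graph, $\ell_{ij}(u)=0$ when the arc $i\to j$ is present, and $\ell_{ij}(u)=[\log(uT)]^+$ when it is missing.

**Corollary 2.** If every $G_t$ has the same arc set $\mathcal E$, then the optimal regret and the regret of TS-N both equal
$$\frac{\log^2T}{2}\sum_{(i,j)\notin\mathcal E}c_{ij}+O(\log T\log\log T).$$

The empty graph gives Lai's constant. To measure what knowledge of the graphs is worth, we must look at the second-order term.

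## 4 Thompson Sampling with Exploration

Uniform exploration at rate $1/\sqrt T$, as in TS-U of Liu, Zheng and Shroff (2018), costs order $\sqrt T$ here. We instead explore only among actions that the posterior considers plausible.

> **Algorithm 1: TS-M**, with an integer parameter $M\ge1$. In each round $t$:
>
> 1. **Sampling:** draw $\theta^1,\dots,\theta^M$ independently from the posterior.
> 2. **Nomination:** sample $r$ nominates the action $A^r=\arg\max_a\theta^r_a$.
> 3. **Selection:** play the nominee with the smallest count, breaking ties by index.
> 4. **Update:** add every observed reward to the posterior.

The choice $M=1$ is TS-N, so the next theorem contains Theorem 1.

**Theorem 3.** For every graph sequence and every $1\le M\le T$,
$$R(T,\text{TS-M},G)\le\Lambda(G)-\frac12\Big(1-\frac1M\Big)\Gamma(G)+CM\lambda.$$

We now state the main result.

**Theorem 4.**

(a) Every online policy $\pi$ satisfies $\operatorname{Ex}(T,\pi)\ge c_*\lambda\log\lambda-C\lambda\sqrt{\log\lambda}$.

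(b) With $M=\lceil\sqrt{\log\lambda}\,\rceil$, we have $\operatorname{Ex}(T,\text{TS-M})\le c_*\lambda\log\lambda+C\lambda\sqrt{\log\lambda}$.

(c) $\operatorname{Ex}(T,\text{TS-N})=\big(\tfrac32+o(1)\big)c_*\lambda\log\lambda$.

Here is an informal account of the constants. Fix a gap $\Delta$ with deficit $\ell$, and measure regret in units of $2/\Delta$. TS-N spends $\ell-\frac12\log\ell$ on exploring the second best action. It loses another $\frac12\log\ell$ by neglecting a best action that it has underestimated. Extra samples shorten these periods of neglect and remove the second cost. A policy that knows when side observations will arrive can also stop exploring early, which saves a further $\log\ell$. No online policy can secure that last saving on all sequences.

**Remark 1.** The lower bounds in (a) and (c) use only sequences that are empty up to some round and complete afterwards. Theorem 4 therefore also holds when the supremum is restricted to undirected graphs.

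## 5 Examples

Suppose that the prior means are equal, so that all $c_{ij}$ are equal.

**Time-invariant graphs.** By Corollary 2, the leading term is the classical bandit regret multiplied by the fraction of missing arcs. Every tournament has $\beta_0=1$, yet it retains half of the bandit regret. Now take a complete graph and delete all arcs between distinct vertices of a set of size $\sqrt K$. This graph has $\beta_0=\sqrt K$, yet it retains only about a $1/K$ fraction. For a fixed prior, the independence number ranks these two graphs in the wrong order.

**Time-variant graphs.** If $1+N_{ij}(t)\asymp t^\alpha$ with $0<\alpha<1$, then the pair $(i,j)$ contributes $\big(\frac{1-\alpha}2+o(1)\big)c_{ij}\log^2T$ to $\Lambda$. For instance, full feedback in the rounds $1,4,9,16,\dots$ and bandit feedback in all other rounds halves the optimal regret. TS-N obtains this whole saving without knowing the schedule.

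## 6 Conclusion

Under a fixed Gaussian prior, the regret of a graphical bandit is governed by the information deficits of the ordered pairs of actions. Vanilla Thompson Sampling matches the Bayes-optimal policy to first order whenever the optimal regret is superlogarithmic. The worst-case price of not knowing the graphs is asymptotically $c_*\log T\log\log T$, and TS-M attains it without seeing any graph.

Our error terms depend on $K$, and our proofs use Gaussian posteriors. Other reward families, and a number of actions that grows with $T$, remain open.

## A Preliminaries

We may take the $k$-th observation of action $a$ to be $\theta_a+\xi_{a,k}$, where the $\xi_{a,k}$ are independent standard normals. Put
$$S_{a,n}=\mu_a-\theta_a+\sum_{k<n}\xi_{a,k},\qquad\hat\theta_{a,n}=\theta_a+S_{a,n}/n,$$
so that $\hat\theta_a(t)=\hat\theta_{a,n_a(t)}$.

From now on $u=\Delta^2/2$, and omitted pair subscripts refer to $(I,J)$. We write $\mathbb E_\theta$ for expectation given $\theta$, and $C_\theta$ for any quantity bounded by $C(1+\|\theta\|)^C$.

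**Integration over the prior.** The density of $\Delta$ on $\{(I,J)=(i,j)\}$ is bounded and Lipschitz, and it equals $c_{ij}$ at zero. It stays bounded when weighted by $C_\theta$. Since $2\,d\Delta/\Delta=du/u$, bounded functions $f_{ij}$ satisfy

$$\mathbb E\Big[\frac2\Delta f_{IJ}(u);\ \tfrac1T\le u\le1\Big]=\sum_{i\ne j}c_{ij}\int_{1/T}^1f_{ij}(u)\frac{du}u+O\big(\max\|f_{ij}\|_\infty\big),\qquad \mathbb E\Big[\frac{C_\theta}\Delta;\ u\ge\tfrac1T\Big]\le C\lambda.\tag{6}$$

**Stability of the deficit.** The function $g_{ij}(u)=\max_{t\le T}[\log t-uN_{ij}(t)]$ is nonincreasing and takes values in $[0,\lambda]$. Also $\ell_{ij}(u)=[\log u+g_{ij}(u)]^+$. Let $\rho_{ij}(u)=g_{ij}(u/4)-g_{ij}(u)\ge0$. Its integral telescopes, giving

$$\int_0^1\rho_{ij}(u)\frac{du}u\le\lambda\log4.\tag{7}$$

**Fluctuations.** Fix $\theta$ with $u\le1$. Define $X_n=un-\Delta S_{J,n}$ and $z_n=\sqrt n(\theta_I-\hat\theta_{J,n})$. Then $X_n$ is a random walk with $\mathcal N(u,2u)$ steps, and

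$$z_n^2/2=X_n+S_{J,n}^2/(2n).\tag{8}$$

Let
$$W=1+\max_a\sup_n\frac{\Delta|S_{a,n}|}{(un)^{1/3}+(un)^{2/3}}.$$
For a Brownian motion $\mathcal B$, the variable $\sup_{y>0}|\mathcal B(y)|/(y^{1/3}+y^{2/3})$ has all moments, by the maximal inequality on dyadic intervals. Brownian scaling therefore gives $\mathbb E_\theta W^3\le C_\theta$. By definition,

$$|\hat\theta_{a,n}-\theta_a|\le\tfrac12\Delta W\big[(un)^{-2/3}+(un)^{-1/3}\big].\tag{9}$$

In round $t$ we write
$$x=un_J(t),\quad x'=un_I(t),\quad d_t=\hat\theta_I(t)-\hat\theta_J(t),\quad v_t=\frac1{n_I(t)}+\frac1{n_J(t)},\quad Z_t=\frac{d_t}{\sqrt{v_t}}.$$
A posterior sample ranks $J$ above $I$ with probability $\bar\Phi(Z_t)$.

Let $x_0=(4W)^3\ge64$. If $\underline x=\min(x,x')\ge x_0$, then (9) gives

$$d_t\ge\Delta\big(1-2W\underline x^{-1/3}\big)\ge\Delta/2,\qquad Z_t\ge\sqrt{\underline x}/2,\qquad\bar\Phi(Z_t)\le e^{-\underline x/8}.\tag{10}$$

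Finally, let $\chi(z)=\mathbb E[\xi-z\mid\xi>z]$ for a standard normal $\xi$. This function is decreasing. It satisfies $\chi(z)\le1+\max(-z,0)$ for all $z$, and $\chi(z)\le1/z$ for $z>0$.

## B Proof of Theorems 1 and 3

In round $t$, write $a\prec b$ if $(n_a(t),a)$ precedes $(n_b(t),b)$ lexicographically. A suboptimal play is of one of three kinds:

- a *stray*, if $A_t\notin\{I,J\}$;
- a *probe*, if $A_t=J\prec I$;
- a *miss*, if $A_t=J\succ I$.

Let $R_{\rm s}$, $R_{\rm p}$ and $R_{\rm m}$ be their contributions to the regret. Let $B$ be the total number of strays, and $B_t$ the number before round $t$.

Put $w(n)=4\sqrt{\lambda/n}$. Call round $t$ *typical* if each of $\theta,\theta^1,\dots,\theta^M$ lies within $w(n_a(t))$ of $\hat\theta_a(t)$ in every coordinate $a$. Given $\mathcal F_t$, these vectors are independent posterior draws. A round is therefore atypical with probability at most $CT^{-7}$. The costs considered below have bounded second moments, so atypical rounds contribute $O(1)$ in total by Cauchy–Schwarz.

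**Lemma 1.** $\mathbb E[\Delta B]\le R_{\rm s}\le C\lambda$.

*Proof.* The first inequality is immediate. Fix distinct actions $i,j,k$ and a scale $\delta\in2^{\mathbb Z}$, and let
$$E=\{\delta<\theta_i-\theta_k\le2\delta,\ \ 0<\theta_j-\theta_k\le2\delta\}.$$
Every stray with $(I,J,A_t)=(i,j,k)$ occurs on such an event and costs at most $2\delta$. Put $n_\delta=256\lambda/\delta^2$ and $y=\theta_k+\delta/2$.

At most $n_\delta$ plays of $k$ have $n_k(t)\le n_\delta$. Since $\mathbb P(E)\le C\min(1,\delta^2)$, they contribute at most $C\lambda\min(\delta,1/\delta)$.

Suppose instead that $k$ is played on $E$ in a typical round with $n_k(t)>n_\delta$. A sample $r$ that nominates $k$ has all its coordinates below $y$. Since $\theta_i>y+\delta/2$, typicality forces $n_i(t)\le n_\delta$. Hence $(t,r)$ is an *opening*, by which we mean that
$$\max_{a\ne i}\theta^r_a<y\quad\text{and}\quad A^{r'}\succ i\ \text{ for all }r'\ne r.$$

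Condition on $\theta$ and $\xi$. An opening with $n_i(t)=n$ has $\theta_i^r>y$ with probability $p_n=\bar\Phi(\sqrt n(y-\hat\theta_{i,n}))$. When this happens, $i$ is played and $r$ is its only nominator, so it happens at most once for each $n$. The expected number of rounds with an opening at count $n$ is thus at most $\min(T,1/p_n)$.

Now condition only on $\hat\theta_{i,n}$ and $\theta_{-i}$, so that $\theta_i\sim\mathcal N(\hat\theta_{i,n},1/n)$. The probability of $\delta<\theta_i-\theta_k\le2\delta$ is at most $p_n$. It is also at most $T^{-8}$ unless $|\hat\theta_{i,n}-\theta_k|\le2\delta+w(n)$. The variables $\theta_j$ and $\theta_k$ have bounded densities and are independent of each other and of $\hat\theta_{i,n}$. Hence, for $n\le T$,
$$\mathbb E\big[\mathbf 1_E\min(T,1/p_n)\big]\le C\min(1,\delta)\min\big(1,\delta+w(n)\big).$$
Multiplying by $2\delta$ and summing over $n\le\min(T,n_\delta)$ again gives at most $C\lambda\min(\delta,1/\delta)$. It remains to sum over $\delta$ and $i,j,k$. ∎

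The next lemma charges the misses to the probes. Let $o_t=\sqrt{v_t}\,\chi(Z_t)$. This is the mean of $\theta^r_J-\theta^r_I$ given that it is positive.

**Lemma 2.** $R_{\rm m}\le\frac1M\,\mathbb E\sum_{\text{probes }t}o_t+C\lambda$.

*Proof.* A miss occurs exactly when $I$ precedes all nominees and the first nominee under $\prec$ is $J$. Exchange $\theta$ with $\theta^r$, which preserves the joint law given $\mathcal F_t$. The event becomes the following event $E_r$:

> $A^r$ precedes every member of $\{I\}\cup\{A^{r'}:r'\ne r\}$, and the first member $b$ of this set is the second best action of $\theta^r$.

Let $\Delta^r$ be the gap between the top two coordinates of $\theta^r$. The expected miss cost in round $t$ is then $\frac1M\sum_r\mathbb E[\Delta^r\mathbf 1_{E_r}]$. The events $E_r$ are disjoint, and $A_t=A^r\prec I$ on $E_r$.

Suppose first that $(A_t,b)\ne(J,I)$. Then some nominee $k\notin\{I,J\}$ satisfies $A_t\preceq k\prec I$. Let $\gamma$ be the gap between the best and third best means. In a typical round, both $\gamma$ and $\Delta^r$ are at most $4w(n_{A_t}(t))$. Each action is played at most once at each count, so these terms total at most
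$$K\sum_{n:\,4w(n)\ge\gamma}4w(n)\le C\lambda/\gamma.$$
This has mean $O(\lambda)$, because $\mathbb P(\gamma\le y)\le Cy^2$.

If $(A_t,b)=(J,I)$, the round is a probe. Condition on everything except $\theta^r$. Given $\theta^r_I=y$ and $\theta^r_J>y$, the mean of $\theta^r_J-y$ is decreasing in $y$. Requiring the other coordinates to lie below $y$ reweights the law of $y$ by an increasing function. By Chebyshev's association inequality, the conditional mean of $\Delta^r$ is at most $o_t$. ∎

**Lemma 3.** Fix $\theta$ with $u\le1$, and let $L=[\log u+g(u/4)]^+$. The number $P$ of probes satisfies

$$u\,\mathbb E_\theta P\le L-\tfrac12\log(1+L)+C_\theta M+Cu\,\mathbb E_\theta B,\tag{11}$$

$$\Delta\,\mathbb E_\theta\sum_{\text{probes }t}o_t\le\log(1+L)+C_\theta M+Cu\,\mathbb E_\theta B.\tag{12}$$

*Proof.* Given $\theta$, $\xi$ and the past, a probe has probability at most $M\bar\Phi(Z_t)$. In a probe we have $x\le x'$, and different probes have different counts $n_J(t)$. Call a round *free* if its graph contains $I\to J$. Every free round that is not a stray reveals $J$. We divide the probes into three types.

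*Type 0: $x<x_0$.* There are at most $x_0/u$ such probes. By (9) and the bound on $\chi$,
$$o_t\le\Delta\big[x^{-1/2}+W(x^{-2/3}+x^{-1/3})\big].$$
Comparison with an integral over $(0,x_0)$ shows that they contribute at most $CW^3$ to $\Delta\sum o_t$.

Every other probe satisfies, by (10),

$$\Delta o_t\le\frac{\Delta v_t}{d_t}\le u\Big(\frac1x+\frac1{x'}\Big)\big(1+4Wx^{-1/3}\big)\le u.\tag{13}$$

*Type 1: $x\ge x_0$, and the round is free, or $x\ge(ut)^{1/6}$, or $x'<ut/4$.* We count the three cases separately.

- At most $2B+1$ free rounds have $N(t)\le2B_t$. In the other free rounds, $x\ge uN(t)/2$. By (10), these contain at most $M\sum_{k\ge0}e^{-uk/16}\le CM/u$ type 1 probes in expectation.
- The rounds with $x\ge(ut)^{1/6}$ contain at most $M\sum_te^{-(ut)^{1/6}/8}\le CM/u$ type 1 probes in expectation.
- If $x\le x'<ut/4$, then $B_t>t/2$. This happens in at most $2B$ rounds.

By (13), type 1 contributes at most $CM+Cu\,\mathbb E_\theta B$ to each of (11) and (12).

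*Type 2: all remaining probes.* Here $x\ge x_0$ and $x'\ge x^6/4$. With $n=n_J(t)$,
$$Z_t=\frac{z_n+\sqrt n\,(\hat\theta_I(t)-\theta_I)}{\sqrt{1+x/x'}}.$$
By (9), we have $0<z_n\le2\sqrt x$ and $\sqrt n\,|\hat\theta_I(t)-\theta_I|\le1/x$. Hence $Z_t^2\ge z_n^2-C$. Together with (8) and (10), this gives

$$\bar\Phi(Z_t)\le Ce^{-X_n}/\sqrt x.\tag{14}$$

Put $h=L-\frac12\log(1+L)\ge L/2$ and $n_0=1+\lfloor h/(2u)\rfloor$. Let $n^*$ be the first $n\ge n_0$ with $X_n\ge h$.

The normal variable $X_{n_0}$ has mean at most $h/2+C_\theta$ and variance at most $h$, so $\mathbb E_\theta(X_{n_0}-h)^+\le C_\theta$. A later crossing of $h$ has mean overshoot at most $\Delta+u$, by the bound on $\chi$. Wald's identity now gives
$$u\,\mathbb E_\theta n^*\le h+C_\theta.$$

Let $V=\sup_{k\ge0}[uk/2-(X_{n^*+k}-X_{n^*})]$. The exponential martingale inequality gives $\mathbb P_\theta(V>y)\le e^{-y/2}$, so $\mathbb E_\theta V\le2$.

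Let $P_t$ count the type 2 probes before round $t$. They occur in rounds that are not free, so
$$n_J(t)\ge P_t+N(t)-B_t.$$
At most $n^*+B+2V/u+1$ type 2 probes have $P_t<n^*+B_t+2V/u$. For the others, $n\ge n^*+N(t)+2V/u$. This implies $X_n\ge h+uN(t)/2$ and $x\ge\max(64,h/2)$. By (14), such a probe has conditional probability at most $CMe^{-L}e^{-uN(t)/2}$.

The definition of $L$ gives
$$\sum_te^{-uN(t)/2}\le\sum_t\min\Big\{1,\Big(\frac{e^L}{ut}\Big)^2\Big\}\le\frac{2e^L}u.$$
So there are at most $CM/u$ of these probes in expectation. Adding the three types proves (11).

For type 2, (13) gives $\Delta o_t\le u(1/x+CWx^{-4/3})$. The $k$-th such probe has $x\ge1+ku$, so these terms sum to at most $\log(1+uP)+CW$. Jensen's inequality and (11) prove (12). ∎

**Completing the proof.** A probe in a typical round has $\Delta\le4w(n_J(t))$ and $o_t\le3w(n_J(t))$. Over such probes,
$$\sum(\Delta+o_t)\le C\min\big(\sqrt{T\lambda},\ \lambda/\Delta\big).$$
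The instances with $u<1/T$ or $u>1$ therefore contribute $O(\lambda)$.

On the remaining instances, use $\Delta P=\frac2\Delta uP$ and Lemmas 1–3:
$$R_{\rm s}+R_{\rm p}+R_{\rm m}\le\mathbb E\Big[\frac2\Delta\Big(L-\frac12\Big(1-\frac1M\Big)\log(1+L)\Big);\ \tfrac1T\le u\le1\Big]+CM\lambda.$$
Since $0\le L-\ell(u)\le\rho(u)$, equations (6) and (7) give Theorem 3, and hence Theorem 1. ∎

The same estimates show that

$$R_{\rm s}+R_{\rm m}\le\frac{\Gamma(G)}{2M}+C\lambda\le C\lambda\log\lambda.\tag{15}$$

We record one more consequence for later use. Let $\hat A_t=\arg\max_a\hat\theta_a(t)$ and $\sigma_t=\mathbb E[\theta_I-\theta_{\hat A_t}]$.

**Lemma 4.** Under TS-M, the sequence $\sigma_t$ is nonincreasing, and $\sum_{t\le T}\sigma_t\le C2^{KM}\lambda\log\lambda$.

*Proof.* The first claim holds because $\max_a\hat\theta_a(t)$ is a submartingale. Each sample nominates $\hat A_t$ with probability at least $2^{-K}$, independently of $\theta$ given $\mathcal F_t$. Hence
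$$\sigma_t\le2^{KM}\,\mathbb E\big[(\theta_I-\theta_{A_t})\mathbf 1\{A_t=\hat A_t\}\big].$$
Strays and misses are covered by (15). Probes with $u\notin[1/T,1]$ cost $O(\lambda)$, as shown above. Any other probe with $A_t=\hat A_t$ has $d_t\le0$, so it is of type 0 by (10). These probes cost $O(\lambda)$ by (6). ∎

## C Proof of Theorem 2

Fix any policy and graph sequence. Let $D_s$ count the suboptimal plays before round $s$, and put $q=9\lambda$. For $T'\le T$, the regret $R(T')$ in the first $T'$ rounds is at least $R^-(T')+R^+(T')$, where
$$R^-(T')=\mathbb E\Big[\frac2\Delta\min(uD_{T'+1},q)\Big],\qquad R^+(T')=\mathbb E\Big[\frac2\Delta(uD_{T'+1}-q)^+\Big].$$

Let $y_j=\max_{a\ne j}\theta_a$. For $\kappa\ge0$, define
$$m_j(s,\kappa)=\mathbf 1\{n_j(s)\le s/2\}\ \mathbb E\big[(\theta_j-y_j)\mathbf 1\{\theta_j-y_j\ge\kappa\}\,\big|\,\mathcal F_s,\theta_{-j}\big].$$
This is the posterior cost per round of neglecting $j$. Put $\kappa_s=\sqrt{8q/s}$.

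If $I=j$ and $n_j(s)\le s/2$, then $D_s\ge s/2$. If also $\Delta\ge\kappa_s$, then $D_s-q/u\ge s/4$. A sum of distinct powers of two is at most twice its largest term. Taking conditional expectations and using $\sum_jm_j\ge m_J$, we obtain

$$R(T')\ge\sum_s\frac s4\,\mathbb E\,m_J(s,0),\qquad R^+(T')\ge\sum_s\frac s8\,\mathbb E\,m_J(s,\kappa_s),\tag{16}$$

where $s$ ranges over the powers of two up to $T'$.

**Lemma 5.** Fix $\theta$ with $u\le1$. Suppose that $0\le L\le2\lambda$, $us\ge6(1+L)$ and $\kappa\le\Delta/(3(1+L))$. Then
$$\mathbb E_\theta\Big[\min(uD_s,q)+\frac{e^L}\Delta m_J(s,\kappa)\Big]\ge L-\tfrac32\log(1+L)-uN(s)-C_\theta.$$

If $us\ge\lambda^4/2$, the last two hypotheses hold with $\kappa=\kappa_s$ for every $L\in[0,2\lambda]$.

*Proof.* Let $\bar n=\lceil2(1+L)/u\rceil$, so that $u\bar n\le3(1+L)\le q$ and $\bar n\le s/2$. Put $\tau=\min(n_J(s),\bar n)$. Since $n_J(s)\le1+N(s)+D_s$, optional stopping gives
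$$\mathbb E_\theta X_\tau\le u\,\mathbb E_\theta\tau+C_\theta\le\mathbb E_\theta\min(uD_s,q)+uN(s)+C_\theta.$$

Define
$$U=\max_{n\le\bar n}\Big[\frac{S_{J,n}^2}n-\frac12\log\frac{\bar n}n\Big]\ge0.$$
On the block $2^{-k-1}\bar n<n\le2^{-k}\bar n$, the maximum of $(S_{J,n}-S_{J,1})^2/n$ exceeds $y$ with probability at most $2e^{-y/4}$. The subtracted term on this block is at least $\frac k2\log2$. Summing over $k$ gives $\mathbb E_\theta U\le C_\theta$.

Suppose that $n=n_J(s)<\bar n$. Then
$$m_J(s,\kappa)=\int_\kappa^\infty y\sqrt n\,\phi(\sqrt n\,y+z_n)\,dy.$$
Restrict the integral to $[a,2a]$, where $a=(n(1+L))^{-1/2}\ge\kappa$. This gives
$$\frac{m_J(s,\kappa)}\Delta\ge\frac{\phi\big(|z_n|+2/\sqrt{1+L}\big)}{\sqrt{2un}\,(1+L)}.$$
We have $un\le3(1+L)n/\bar n$ and $|z_n|\le\sqrt{6(1+L)}+|S_{J,n}|/\sqrt n$. Using (8), we obtain

$$\log\frac{m_J(s,\kappa)}\Delta\ge-X_n-\tfrac32\log(1+L)-U-C.\tag{17}$$

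Since $y\ge\log y$, it follows that on $\{\tau<\bar n\}$,
$$X_\tau+\frac{e^L}\Delta m_J(s,\kappa)\ge L-\tfrac32\log(1+L)-U-C.$$
On $\{\tau=\bar n\}$, the left side is at least $L-(L-X_{\bar n})^+$. The normal variable $X_{\bar n}$ has mean at least $2(1+L)-C_\theta$ and variance at most $6(1+L)$, so $\mathbb E_\theta(L-X_{\bar n})^+\le C_\theta$. Taking expectations proves the lemma. ∎

**Proof of (4) and (5).** Let $\varepsilon=1/(2+\Lambda/\lambda)$. At horizon $T$,
$$R\ge(1-\varepsilon)(R^-+R^++\varepsilon R).$$

Fix $\theta$ with $1/T\le u\le1$ and $\ell=\ell(u)>0$. Let $t_0$ attain the maximum in (2), and let $s$ be the power of two in $(t_0/2,t_0]$. Then
$$us\ge e^\ell/2,\qquad uN(s)\le uN(t_0)\le\tfrac43\rho(u).$$
Keep only this $s$ in (16). The contribution of $\theta$ to the resulting lower bound on $R^-+R^++\varepsilon R$ is at least $2/\Delta$ times
$$\mathbb E_\theta\Big[\min(uD_s,q)+\frac{us}{8\Delta}m_J(s,\kappa_s)+\frac{\varepsilon us}{4\Delta}m_J(s,0)\Big].$$

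If $\ell\ge4\log\lambda$, apply Lemma 5 with $L=\ell-\log16$ and $\kappa=\kappa_s$. Otherwise, apply it with $L=\ell+\log(\varepsilon/16)$ and $\kappa=0$. If this $L$ is negative, or if $\ell=0$, use the trivial bound zero. In every case we get at least
$$\ell-\tfrac32\log(1+\ell)-\log(1/\varepsilon)\mathbf 1\{\ell<4\log\lambda\}-\tfrac43\rho(u)-C_\theta.$$

By (6), (7) and $\varepsilon\Lambda\le\lambda$,

$$R\ge\Lambda-\tfrac12\Gamma-\sum_{i\ne j}c_{ij}\int_{1/T}^1\Big[\log(1+\ell_{ij})+\log\frac1\varepsilon\,\mathbf 1\{\ell_{ij}<4\log\lambda\}\Big]\frac{du}u-C\lambda.\tag{18}$$

Jensen's inequality gives $\Gamma\le c_*\lambda\log(1+\Lambda/(c_*\lambda))$, which proves (4). Since $1/\varepsilon\le C\lambda$, the bracket in (18) is at most $\log\lambda+\log\log\lambda+C$, which proves (5).

**Proof that $R^*\ge\lambda/C$.** Reveal $\theta_{-1}$ and all past rewards of action 1 to the policy. In round $t$, the posterior of $\theta_1-y_1$ is normal with variance $1/t$. Its mean lies within $t^{-1/2}$ of zero with probability at least $t^{-1/2}/C$. On that event, every action has conditional regret at least $t^{-1/2}/C$. Summing $1/(Ct)$ over $t$ completes the proof. ∎

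## D Proof of Theorem 4

Part (b) and the upper bound in (c) follow by subtracting (5) from Theorem 3 and using $\Gamma\le c_*\lambda\log(1+\lambda)$.

For the lower bounds, let $k_0=\lfloor\lambda/\log\lambda\rfloor$. Let $T_1>\dots>T_{k_0}$ be the $k_0$ largest powers of two not exceeding $T$, so that $\log T_k=\lambda-O(\lambda/\log\lambda)$. Let $G^k$ be empty through round $T_k$ and complete afterwards. Write $\operatorname{av}$ for the average over $k\le k_0$, and put
$$F=\frac{c_*}2\operatorname{av}\log^2T_k.$$

### D.1 Online policies

On $G^k$, an online policy acts through round $T_k$ exactly as it does on the empty sequence. Its regret on $G^k$ is therefore at least $R^-(T_k)+R^+(T_k)$, where all these quantities refer to a single run on the empty sequence.

The term $s=T_k$ in (16) occurs for each of the $k$ horizons $T_1,\dots,T_k$. With $\eta=1/\log\lambda$, this gives
$$\sum_k\big[R^-(T_k)+\eta R^+(T_k)\big]\ge\sum_k\mathbb E\Big[\frac2\Delta\Big(\min(uD_{T_k},q)+\frac{\eta kuT_k}{8\Delta}m_J(T_k,\kappa_{T_k})\Big)\Big].$$

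For $\lambda^4/T_k\le u\le1$, apply Lemma 5 with $L=\log(\eta kuT_k/8)\in[0,2\lambda]$. By (6), the $k$-th term is at least
$$c_*\Big[\tfrac12\log^2T_k+\lambda\log(\eta k)-\tfrac32\lambda\log\lambda\Big]-C\lambda.$$
Since $\operatorname{av}\log(\eta k)=\log\lambda-O(\log\log\lambda)$, we conclude that

$$\operatorname{av}\big[R^-(T_k)+\eta R^+(T_k)\big]\ge F-\tfrac12c_*\lambda\log\lambda-C\lambda\log\log\lambda.\tag{19}$$

### D.2 A policy that knows the graphs

Let $M=\lceil\sqrt{\log\lambda}\,\rceil$. Let $H$ be the largest power of two not exceeding $\lambda2^{-KM}/\log^2\lambda$, so that $\log H=\log\lambda-O(\sqrt{\log\lambda})$. Put $t_k=T_k/H$. On $G^k$, use a policy with three phases.

1. Run TS-M for $t_k$ rounds. By Theorem 3 at horizon $t_k$, this costs at most
$$\frac{c_*}2\big[\log^2t_k-\lambda\log\lambda\big]+C\lambda\sqrt{\log\lambda}\ \le\ \frac{c_*}2\big[\log^2T_k-3\lambda\log\lambda\big]+C\lambda\sqrt{\log\lambda}.$$
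2. Play $\hat A_{t_k}$ through round $T_k$. This costs at most $Ht_k\sigma_{t_k}$. The $t_k$ are distinct powers of two, so Lemma 4 on the empty sequence gives
$$\operatorname{av}Ht_k\sigma_{t_k}\le\frac{2H}{k_0}\sum_{t\le T}\sigma_t\le C\lambda.$$
3. Discard the data and restart TS-N. The remaining graphs are complete, so this costs at most $C\lambda$ by Theorem 1.

Therefore

$$\operatorname{av}R^*(T,G^k)\le F-\tfrac32c_*\lambda\log\lambda+C\lambda\sqrt{\log\lambda}.\tag{20}$$

Subtracting (20) from (19) proves (a).

### D.3 The extra cost of TS-N

We show that TS-N on the empty sequence satisfies, uniformly in $k$,

$$R^+(T_k)\ge\big(\tfrac12-o(1)\big)c_*\lambda\log\lambda.\tag{21}$$

Adding $1-\eta$ times (21) to (19) and subtracting (20) then proves the lower bound in (c).

Fix $\zeta\in(0,1/2)$, and let $s=T_k=T^{1-o(1)}$. Define the measure
$$Q(E)=\mathbb E\Big[\frac2\Delta\mathbf 1_E;\ T^{\zeta-1}\le u\le T^{-\zeta}\Big].$$
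By (6), its total mass is $(1-2\zeta)c_*\lambda+O(1)$. Put $x_-=\log^2\lambda$ and $x_+=\zeta\lambda/4$. Let $U$ be as in Lemma 5 with $L=\lambda$. Each of the following events has $Q$-mass $o(\lambda)$.

1. *$W>\sqrt{\log\lambda}$ or $U>\sqrt\lambda$.* This follows from Markov's inequality and (6).
2. *There are more than $x_-/(2u)$ strays and misses in total.* This follows from Markov's inequality and (15).
3. *$un_J(s)\le x_+$.* Outside event 1, this implies $X_{n_J(s)}\le x_++o(\lambda)$. Then (17) gives $m_J(s,0)\ge\Delta T^{-\zeta/2}$. By (16), $R(s)$ is at least $T^{\zeta/2-o(1)}$ times the $Q$-mass of this part of the event. But $R(s)=O(\lambda^2)$ by Theorem 1.

Outside these events, $J$ is played before round $s$ once at every count $n$ with $x_-\le un\le x_+$. The sum of $1/n$ over these plays is $(1-o(1))\log\lambda$.

Consider those among these plays that have $x'<\lambda^7$. On the empty sequence, $n_J-n_I-1$ never exceeds the number of misses. Outside event 2, such a play therefore has $x'\ge x_-/3$ and $t\le2\lambda^7/u$. Outside event 1 we have $x_0\le x_-/3$. By (10), the expected number of such plays given $\theta$ is at most $2\lambda^7e^{-x_-/24}/u$. Each has $1/n\le u$, so their expected contribution to the sum is $o(1)$.

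Call a round $t\le s$ *regular* if $W\le\sqrt{\log\lambda}$, $x_-\le x\le x_+$ and $x'\ge\lambda^7$. We have shown that

$$\int\sum_{t\text{ regular}}\frac{\mathbf 1\{A_t=J\}}{n_J(t)}\,dQ\ge(1-2\zeta-o(1))\,c_*\lambda\log\lambda.\tag{22}$$

If $I=j$, then $D_t=t-n_j(t)$. Once $uD_t\ge q$, each further suboptimal play adds $\Delta$ to the integrand of $R^+(s)$. For each $j$, take the conditional expectation of this cost given $\mathcal F_t$, $A_t$ and $\theta_{-j}$. Keeping only $j=J$ and the regular rounds, we get
$$R^+(s)\ge\mathbb E\sum_{t\text{ regular}}\mathbf 1\{A_t\ne J\}\int_\kappa^\infty y\sqrt n\,\phi(\sqrt n\,y+z_n)\,dy,$$
where $n=n_J(t)$ and $\kappa=\sqrt{2q/(t-n)}$.

In regular rounds, (9) and $x'\ge\lambda^7$ give, uniformly,
$$z_n=(1+o(1))\Delta\sqrt n\to\infty,\qquad z_n\sqrt n\,\kappa\to0,\qquad z_n|Z_t-z_n|\to0.$$
The first two relations show that the integral equals $(1+o(1))\bar\Phi(z_n)/(n\Delta)$. The third shows that, given $\theta$, $\xi$ and the past, $J$ is played with probability at most
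$$\bar\Phi(Z_t)=(1+o(1))\bar\Phi(z_n)=o(1).$$
Consequently,
$$R^+(s)\ge\frac{1-o(1)}2\int\sum_{t\text{ regular}}\frac{\mathbf 1\{A_t=J\}}{n_J(t)}\,dQ.$$
Applying (22) and letting $\zeta\downarrow0$ proves (21). ∎
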